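# Nudging Without Sorting: Envy Independent of the Number of Agents in Stationary Explore and Exploit

Claude

*Autonomous unpublished manuscript*

## Abstract

When a recommendation system serves the same users in every round, early arrivals pay for the exploration that benefits late ones. Ben-Porat, Gafni and Markovetzki proposed limiting the resulting envy by nudging the best-off users to arrive first. They gave a bound of $O(N/(\delta\tilde\Delta))$, where $N$ is the number of agents, $\delta$ is the strength of the nudge and $\tilde\Delta$ is the advantage of arriving later. They conjectured that the dependence on $N$ is logarithmic or absent.

We show that the dependence can be removed, but not by sorting. Suppose that session rewards are i.i.d. across rounds, $\tilde\Delta>0$, and the nudge follows the Mallows, Plackett–Luce or Thurstone–Mosteller model. Given the mean rewards and the parameters, we construct a rule for requesting arrival orders whose expected envy in each round is $O(1/(\delta\tilde\Delta))$, for any number of agents and arms. The dependence on $\tilde\Delta$ is optimal for every $N$, and the whole bound is tight for $N=2$. In contrast, for fixed $\delta$ and small $\tilde\Delta$, we give a two-arm example in which requesting the sorted order generates expected envy $\Omega(\log N/\tilde\Delta)$. This holds even if agents comply perfectly.

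## 1 Introduction

Explore-and-exploit systems learn from some users in order to serve others. If users return regularly, small differences in who explores can add up to large differences in cumulative reward. Ben-Porat, Gafni and Markovetzki [2] model this by dividing each round into sessions, one per agent, and keeping the reward of each arm fixed within a round. Their measure of unfairness is *envy*, the largest difference between two agents' cumulative rewards.

Under uniformly random arrival, envy typically grows like the square root of time. To stop this growth without changing the recommendation algorithm, [2] lets the system nudge the agents. Their protocol has two parts:

1. *The request.* The system asks the agents to arrive in decreasing order of cumulative reward.
2. *The response.* The realized order is a random perturbation of the request.

The resulting bound is independent of time but linear in $N$, and the authors conjecture that the true dependence on $N$ is logarithmic or absent [2, Section 6]. This paper asks whether a large population must suffer more envy than a small one. The answer depends on the request.

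### 1.1 Our Contribution

On the conceptual side, we show that the sorted order, called the ideal permutation in [2], can be far from optimal. Exploring lowers an agent's reward only on average. Sorting repeatedly exposes the current leaders to gambles, and lucky streaks on different time scales accumulate on the same agents. It is better to set lucky agents aside and correct them later.

On the technical side, we study *stationary* executions, whose session rewards are i.i.d. across rounds, with a positive margin $\tilde\Delta$. We prove three results.

- **Upper bound (Theorem 1).** Under any nudge satisfying a bias condition, some request rule has expected envy at most $C/(\delta\tilde\Delta)$ in each round, where $C$ is an absolute constant. The three ranking models worked out in [2] satisfy the condition. The rule uses the mean reward of each requested position, but not the horizon.
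- **Matching lower bound (Theorem 2).** For every $N\ge2$ and $\tilde\Delta\le1/2$, there is an execution on which no arrival function guarantees expected envy below $1/(8\tilde\Delta)$ in all rounds. For two agents under the three models, the bound is $1/(8\delta\tilde\Delta)$.
- **Sorting is suboptimal (Theorem 3).** For fixed $\delta$ and $\tilde\Delta\le 1/2560$, the sorted request can generate expected envy $\Omega(\log N/\tilde\Delta)$ in each of the three models, and also under perfect compliance.

Stationarity and the bias condition are not assumed in [2]. Neither can simply be dropped from our upper bound (Remark 1 and Proposition 4). The constant $C$ is very large, and we make no attempt to optimize it.

### 1.2 Related Work

The closest work is [2], from which we take the model, the parameter $\tilde\Delta$ and the question. Its Theorem 4 states the bound $(N-1)(2+128/(15\delta\tilde\Delta))$ for the sorted request. We know of no published improvement, and our proofs do not use this bound.

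In fair division, Benadè et al. [3] and Halpern et al. [7] study envy when items arrive online. Goldberg et al. [6] minimize envy summed over time, and Adams and Segal-Halevi [1] obtain fairness in repeated assignment from balanced sequences of permutations. In these works, values are known when an item is assigned. Here the order is chosen before the rewards are drawn, so a correction may move an agent in the wrong direction.

In load balancing, a noisy preference for lightly loaded bins gives gaps that are independent of time but grow with the number of bins [10, 13]. Our Proposition 4 adapts the lower-bound argument of Peres, Talwar and Wieder [13]. In cup games, random offsets improve on the greedy rule [4], and our rule also uses a random offset. The re-sorting terms in the proof of Theorem 3 are discrete analogues of the collision local times of rank-based diffusions [12].

We also use three standard tools: chaining with brackets [11], balancing sums by opposite ordering [8], and Kingman's inequality [9].

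## 2 Model

There are $N\ge2$ agents. Each round has $N$ sessions, and each agent attends exactly one of them.

**Arms and algorithms.** Each arm has a reward in $[0,1]$ that is drawn once per round. An anonymous, possibly randomized algorithm pulls one arm per session. Let $r^t_{(s)}$ be the reward in session $s$ of round $t$. By anonymity, these rewards do not depend on the arrival order. An *execution* consists of the reward distributions and the algorithm.

**Definition 1.** An execution is *stationary* if the vectors $(r^t_{(1)},\dots,r^t_{(N)})$ are i.i.d. over $t$. It has *margin* $\tilde\Delta\in(0,1]$ if, for all $s<N$,
$$\mathbb E\big[r_{(s+1)}-r_{(s)}\big]\ \ge\ \tilde\Delta\,\Pr\big(r_{(s+1)}\ne r_{(s)}\big).$$

Stationarity holds whenever the arm distributions are fixed and the algorithm starts afresh in each round. Rewards within a round may be arbitrarily dependent. By a union bound, the margin inequality extends to every pair of sessions, so the largest valid margin is the parameter $\tilde\Delta$ of [2].

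**Envy.** Let $R_i^t$ be agent $i$'s cumulative reward after $t$ rounds. The envy is $\mathcal E^t=\max_iR_i^t-\min_iR_i^t$.

**Arrival order.** An *arrival function* chooses each round's order before that round's rewards are drawn. Under nudged arrival, a *request rule* places the agents in *slots* $1,\dots,N$, using past rewards and private randomness. The *sorted request* places them in nonincreasing order of cumulative reward.

A *nudge* is a distribution over permutations of $[N]$. In round $t$, an independent sample $\pi_t$ is drawn, and the agent in slot $q$ attends session $\pi_t(q)$.

**Property 1 ($\delta$-bias).** Let $\delta\in(0,1]$ and $\phi=\frac{1-\delta}{1+\delta}$. A nudge is *$\delta$-biased* if, for all $q,s<N$,
$$\Pr\big(\pi(q+1)\le s<\pi(q)\big)\ \le\ \phi\,\Pr\big(\pi(q)\le s<\pi(q+1)\big).$$

In words, if exactly one of two neighbors in the request is among the first $s$ arrivals, it is the earlier one with probability at least $(1+\delta)/2$.

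The *leakage* of a nudge is $\max_s\mathbb E\,|\{q\le s:\pi(q)>s\}|$. Perfect compliance is $1$-biased and has leakage $0$.

The three models of [2] are as follows. Each is calibrated so that two neighbors keep their order with probability $(1+\delta)/2$, where $\delta\in(0,1)$.

- *Mallows:* $\Pr(\pi)$ is proportional to $\phi^{\mathrm{inv}(\pi)}$, where $\mathrm{inv}$ counts inversions.
- *Plackett–Luce:* slot $q$ has an independent exponential clock of rate $\phi^q$, and agents arrive in clock order.
- *Thurstone–Mosteller:* the clocks are instead $\mathcal N(q\kappa,1)$, where $\Phi(\kappa/\sqrt2)=(1+\delta)/2$.

**Proposition 1.** *Each of the three models is $\delta$-biased, and its leakage is bounded by a function of $\delta$ alone.*

The proof is in Appendix B.

**Further notation.** We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. In all proofs, $O(\cdot)$ hides absolute constants.

### 2.1 Example

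**Example 1 (prefix executions).** Let $\tilde\Delta\le1/2$. A safe arm always pays $1/2$. A risky arm pays $0$ or $1$ and has mean $1/2-\tilde\Delta$. In each round, the algorithm independently draws $S\in\{0,\dots,N-1\}$ from a fixed distribution. It pulls the risky arm in the first $S$ sessions and the safe arm afterwards.

Relative to the others, the first $S$ agents all receive the same amount $\zeta\in\{-\frac12,\frac12\}$, with $\mathbb E\zeta=-\tilde\Delta$. The execution is stationary and has margin $\tilde\Delta$.

**Remark 1.** Some restriction on dependence across rounds is needed for any bound independent of time. Take $N=2$ and let session 2 always pull the safe arm. One initial fair coin decides whether session 1 always pulls an arm paying $0$ or always pulls a Bernoulli$(1/2)$ arm. Every round satisfies the margin inequality with $\tilde\Delta=1/4$. In the second case, however, $2(R_1^t-R_2^t)$ is a simple random walk under every arrival function. Hence $\mathbb E[\mathcal E^t]=\Omega(\sqrt t)$.

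## 3 Nudged Arrival Without Sorting

Throughout this section, fix a stationary execution with margin $\tilde\Delta$ and a $\delta$-biased nudge, and put $\gamma=\delta\tilde\Delta$. Subsection 3.1 absorbs the nudge into the rewards. Subsection 3.2 describes the request rule, and Subsection 3.3 bounds its envy.

### 3.1 From Sessions to Slots

Let $z_q^t=r^t_{(\pi_t(q))}$ be the reward of slot $q$, and let $m_q=\mathbb E z_q^t$. The vectors $z^t$ are i.i.d. and do not depend on the requests. The system decides who receives each coordinate.

**Proposition 2.** *For all $q<N$,*
$$m_{q+1}-m_q\ \ge\ \gamma\,\Pr(z_{q+1}\ne z_q).\tag{1}$$

*Proof.* Let $P_s^+=\Pr(\pi(q)\le s<\pi(q+1))$ and $P_s^-=\Pr(\pi(q+1)\le s<\pi(q))$. Property 1 says that $P_s^+-P_s^-\ge\delta(P_s^++P_s^-)$. Since $\pi$ is independent of the rewards,
$$m_{q+1}-m_q=\sum_s(P_s^+-P_s^-)\,\mathbb E[r_{(s+1)}-r_{(s)}]\ \ge\ \gamma\sum_s(P_s^++P_s^-)\Pr(r_{(s+1)}\ne r_{(s)}).$$
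The last sum is at least $\Pr(z_{q+1}\neq z_q)$ by a union bound. ∎

From now on we use only (1). Let $\mu$ be a median of $m_1\le\dots\le m_N$, and let
$$g=\frac1N\sum_q|m_q-\mu|\le 1.$$
If $g=0$, then (1) shows that all slots pay the same almost surely, and there is no envy. We therefore assume $g>0$.

At least half of the means lie in $[\mu-2g,\mu+2g]$. Splitting this interval into 80 equal parts gives at least $N/160$ slots whose means are within $g/20$ of one another. We call these slots the *lounge*. Fix a reference slot $o$ in the lounge, and define the *speed* of slot $q$ as $a_q=|m_q-m_o|$. Since $|m_o-\mu|\le2g$,
$$\sum_qa_q\le3Ng.\tag{2}$$

### 3.2 The Staged Protocol

The rule works in *phases*. In each phase every agent holds a *role* $i$, which has a deterministic *target* $v_i$. The role's *displacement* $y_i^t$ is its total reward in the first $t$ rounds of the phase, minus the total reward of slot $o$ in those rounds. The aim is to bring all displacements close to their targets simultaneously.

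For a phase of $\ell$ rounds, set
$$\theta=10^{-6},\qquad U=\ell g,\qquad h=1000\,U,\qquad h_0=U/20,\qquad D=2h/\theta .$$
Slot $q$ is *fast* if $\ell a_q>h/\theta$, and *slow* otherwise. All lounge slots are slow.

**Roles.** A fast slot would move a single agent too far, so it is shared by a *crew*. The crew of a fast slot $q$ has two kinds of roles:

- $b_q=\lfloor(1-6\theta)\ell a_q/h\rfloor$ *regulars*, each with target $h\cdot\mathrm{sgn}(m_q-m_o)$;
- $\lfloor\ell a_q/h\rfloor$ *spares*, each with target $0$.

A crew of size $c_q$ owns slot $q$ and $c_q-1$ lounge slots. By (2), $\sum_qc_q\le6NU/h=0.006N$, so the lounge is large enough.

Each remaining slot $q$ is held for the whole phase by one *ordinary* role, with target $\ell(m_q-m_o)$. This gives $N$ roles in total.

**Stages.** The phase is divided into consecutive stages $I_0,I_1,\dots$. For $k\ge1$, stage $I_k$ has $\lfloor\theta^k\ell\rfloor$ rounds. Stage $I_0$ has the remaining rounds, so $|I_0|\ge(1-2\theta)\ell$. Empty stages still count as stages.

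The *progress* of a fast slot $q$ in round $t$ is $\mathrm{sgn}(m_q-m_o)(z_q^t-z_o^t)$. It lies in $[-1,1]$ and has mean $a_q$. A crew member's *credit* is the total progress over the rounds of this phase in which she has held slot $q$.

> **Algorithm 1: the crew of a fast slot $q$ during one phase**
>
> 1. Let the list $\Lambda_0$ contain all regulars.
> 2. In stage $k$, the members of $\Lambda_k$ take slot $q$ one after another. Each stays until her credit is at least $h$ (she *succeeds*) or at most $-2^kh$ (she *fails*). The list $\Lambda_{k+1}$ consists of those who fail in stage $k$.
> 3. If stage $k$ ends before all members of $\Lambda_k$ have succeeded or failed in it, the stage *overflows*. The unfinished members are not called again.
> 4. Rounds not used in Line 2 are *idle*, and the spares fill them one after another. Each spare except the last serves once, until her credit leaves $(-h_0,h_0)$ or the current run of idle rounds ends. The last spare fills all remaining idle rounds.
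> 5. When slot $q$ changes hands, the outgoing member takes the lounge slot of the incoming member. Nobody else moves.

An agent who moves the wrong way is thus set aside and retried later, with a doubled tolerance. All crews share the same stages, so large tolerances are in force only during a short common window.

The full rule groups phases into *epochs* of $J=24D/U$ phases. The integer $J$ is an absolute constant, as is the number $C_0$ below, which comes from Proposition 3.

> **Algorithm 2: the staged request rule**
>
> 1. Let $\ell=\lceil C_0/(\gamma g)\rceil$. Run an initial phase whose length is uniform on $\{\ell,\dots,2\ell-1\}$, assigning roles arbitrarily. Then run epochs of $J$ phases of length $\ell$.
> 2. At the start of an epoch, call an agent *rich* if her cumulative reward exceeds the midpoint of the largest and smallest ones, and *poor* otherwise. If all agents are tied, call one of them rich.
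> 3. In every phase of the epoch, give the roles with the lowest targets to the rich and the other roles to the poor. Within each group, an agent with a larger sum of targets so far in this epoch receives a weakly lower target.

### 3.3 Envy Analysis

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every stationary execution with margin $\tilde\Delta$ and every $\delta$-biased nudge, Algorithm 2, given the slot means and $\delta\tilde\Delta$, satisfies*
$$\mathbb E[\mathcal E^t]\le\frac{C}{\delta\tilde\Delta}\qquad\text{for every }t.$$

*Proof.* Step 1 states the guarantee of a single phase. Step 2 shows that an epoch reduces large envy, Step 3 bounds the envy between epochs, and Step 4 handles the other rounds. Since $g\le1$, phases of length $\ell$ have $C_0/\gamma\le U\le C_0/\gamma+1$. It therefore suffices to prove that $\mathbb E[\mathcal E^t]=O(U)$.

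**Step 1: One phase.** The following proposition is the main technical ingredient. It is proved in Appendix A.

**Proposition 3.** *There is an absolute constant $C_0$ such that every phase with $U\ge C_0/\gamma$ has the following properties.*

1. *All targets lie in $[-D/2,D/2]$, and $\frac1N\sum_i|v_i-c|\ge U/2$ for every real $c$.*
2. *There is a random variable $\xi\geq0$, determined by the slot rewards of the phase, with $\|\xi\|_2\le U/8$, such that for all roles $i$ and all $t\le\ell$,*
$$|y_i^\ell-v_i|\le\xi,\qquad|y_i^t|\le D\sqrt{\frac{\ell}{\ell-t+1}}+\xi .$$

**Step 2: One epoch.** Suppose that an epoch starts with envy $\mathcal E$ and ends with envy $\mathcal E'$. Let $v_-$ and $v_+$ be the average targets of the roles given to the rich and to the poor. Choose $c$ separating the two sets of targets. Then
$$D\ \ge\ v_+-v_-=(v_+-c)+(c-v_-)\ \ge\ \frac1N\sum_i|v_i-c|\ \ge\ \frac U2 .$$

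Within a group, the sums of targets always differ by at most $D$. Indeed, Line 3 adds to each pairwise difference a number of the opposite sign and of size at most $D$. So each rich agent's final sum is within $D$ of $Jv_-$, and each poor agent's is within $D$ of $Jv_+$.

After a translation, the poor start in $[0,\mathcal E/2]$ and the rich start in $[\mathcal E/2,\mathcal E]$. Raising all the poor by $x\ge0$ leaves a range of at most $\max\{\mathcal E-x,x\}$. Here $x=J(v_+-v_-)\in[JU/2,JD]$. Hence
$$\mathcal E'\le\max\{\mathcal E-JU/2,\ JD\}+Y,\qquad Y=2D+2(\xi_1+\dots+\xi_J),\tag{3}$$
where $\xi_1,\dots,\xi_J$ belong to the phases of the epoch. By the choice of $J$, we have $\|Y\|_2\le JU/12+JU/4=JU/3$.

**Step 3: Between epochs.** Let $\mathcal E_n$ be the envy after the initial phase and $n$ epochs, and let $X_n=(\mathcal E_n-JD-JU/2)^+$. By (3),
$$X_n\le(X_{n-1}+Z_n)^+,\qquad Z_n=Y_n-JU/2,$$
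and therefore $X_n\le X_0+\max_{0\le i\le n}(Z_{i+1}+\dots+Z_n)$.

The variables $Z_n$ depend only on slot rewards, so they are i.i.d. Their mean is at most $-JU/6$ and their variance is at most $(JU/3)^2$. Kingman's inequality [9] states that a random walk with i.i.d. steps $Z$ of negative mean has expected supremum at most $\mathrm{Var}(Z)/(2|\mathbb EZ|)$. Thus $\mathbb EX_n\le\mathbb EX_0+JU/3$.

Proposition 3 applied to the initial phase gives $\mathbb E[\mathcal E_0]=O(U)$. Hence $\mathbb E[\mathcal E_n]=O(U)$ for all $n$, even conditionally on the length of the initial phase.

**Step 4: An arbitrary round.** Fix $t$, and condition on the length of the initial phase. This determines the number $u\ge1$ of rounds from $t$ to the end of its phase, inclusive.

Each completed phase of the current epoch adds at most $D+2\xi$ to the envy. The current phase adds at most twice the largest absolute displacement. By Step 3 and Proposition 3, the conditional expectation of $\mathcal E^t$ is $O(U)(1+\sqrt{\ell/u})$. The same bound holds if $t$ lies in the initial phase.

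Finally, $u$ is uniform modulo $\ell$, so
$$\mathbb E\sqrt{\ell/u}\le\frac1\ell\sum_{j=1}^\ell\sqrt{\ell/j}\le2 .$$
This gives $\mathbb E[\mathcal E^t]=O(U)$. ∎

## 4 Lower Bounds

We now show that Theorem 1 is tight, that sorting does not attain it, and that it requires more than a pairwise bias. Throughout, let $M=\sup_t\mathbb E[\mathcal E^t]$. We may assume that $M$ is finite.

For $A\ge1$, let $f(x)=x^2/(2A)$ if $|x|\le A$, and $f(x)=|x|-A/2$ otherwise. This function is convex and $1$-Lipschitz, its derivative is $(1/A)$-Lipschitz, and $0\le f(x)\le|x|$. For $|y|\le1/2$,
$$f(x+y)\ \ge\ f(x)+f'(x)\,y+\frac{y^2}{2A}\,\mathbb I\{|x|\le A/2\}.\tag{4}$$

### 4.1 Arbitrary Arrival

**Theorem 2.** *Let $N\ge2$ and $\tilde\Delta\le1/2$, and consider Example 1 with $S\equiv1$. Every arrival function has $M\ge1/(8\tilde\Delta)$. If $N=2$ and the nudge is one of the three models, every request rule has $M\ge1/(8\delta\tilde\Delta)$.*

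*Proof.* Let $x_i^t$ be $R_i^t$ minus the average cumulative reward, and let $\Psi^t=\sum_if(x_i^t)$. Given the past, let $p_i$ be the probability that agent $i$ arrives first. Let $\rho$ be an upper bound on the total variation distance between $p$ and the uniform distribution. We may always take $\rho=1-1/N$, and in the second claim we may take $\rho=\delta/2$.

If agent $i$ arrives first, the vector $x^t$ changes by $\zeta(e_i-\frac1N\mathbf 1)$, which has squared length $\frac14(1-\frac1N)$. The numbers $f'(x_i^t)$ differ by at most $\mathcal E^t/A$, and $|x_i^t|\le\mathcal E^t$. By (4) and Markov's inequality,
$$\mathbb E[\Psi^{t+1}-\Psi^t]\ \ge\ -\frac{\tilde\Delta\rho M}{A}+\frac{1-1/N}{8A}\Big(1-\frac{2M}A\Big).$$
Since $0\le\mathbb E\Psi^t\le NM$ for all $t$, the right-hand side cannot be positive. Letting $A\to\infty$ gives $M\ge(1-1/N)/(8\rho\tilde\Delta)$, which proves both claims. ∎

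**Corollary 1.** *Fix $\delta$ and one of the three models. For $\tilde\Delta\le 1/2$, the smallest achievable $M$, in the worst case over stationary executions with margin $\tilde\Delta$, is $\Theta(1/\tilde\Delta)$ uniformly in $N\ge2$.*

### 4.2 The Sorted Request

**Theorem 3.** *For every $N\ge4$ and $\tilde\Delta\le1/2560$, there is a stationary two-arm execution with margin $\tilde\Delta$ such that, under any nudge with leakage $L$, the sorted request has*
$$M\ \ge\ \frac{1}{10240\,\tilde\Delta}\Big(\log_4\frac N{2L+1}-2\Big).$$

By Proposition 1, this is $\Omega(\log N/\tilde\Delta)$ as $N\to\infty$ in each of the three models with fixed $\delta$. On the same execution, Algorithm 2 has $M=O(1/\tilde\Delta)$.

*Proof.* Let $n=\lfloor\log_4N\rfloor$. Take Example 1 with $\Pr(S=4^j)=2^{-j-1}$ for $0\le j<n$, and $S=0$ otherwise. We show that almost every scale $4^j$ sustains its own gap of order $1/\tilde\Delta$.

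**Step 1: Re-sorting contributes little.** For $0\le j\le n$, let $H_j^t$ be the average of the $4^j$ largest values of $R_i^t-t/2$. In round $t+1$, let $\omega_j$ be the fraction of the first $4^j$ slots whose agents attend one of the first $S$ sessions. These slots hold the $4^j$ richest agents, so
$$H_j^{t+1}=H_j^t+\zeta\omega_j+\beta_j^t,$$
where $\beta_j^t\ge0$ accounts for changes in who the richest agents are. We have $0\le\omega_j\le\min\{1,S/4^j\}$, and
$$\mathbb E\min\{1,S/4^j\}\le\sum_{i<j}2^{-i-1}4^{i-j}+2^{-j}\le2^{1-j}.$$
The population average of $R_i^T-T/2$ has nonpositive mean, so $\mathbb EH_j^T\le M$. Since $\zeta$ is independent of $\omega_j$,
$$\sum_{t<T}\mathbb E\beta_j^t\le M+2^{1-j}\tilde\Delta T.\tag{5}$$

**Step 2: Each scale has a large gap.** Fix $j<n$ with $4^j\ge2L$. Let $G_j^t=H_j^t-H_{j+1}^t\ge0$ and $\chi=\omega_j-\omega_{j+1}$. Then $|\chi|\le\min\{1,S/4^j\}$.

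Given $S=4^j$, the mean of $\omega_j$ is at least $1-L/4^j\ge1/2$, while $\omega_{j+1}\le1/4$. Hence $\mathbb E\chi^2\ge2^{-j-1}/16$. The variables $\zeta$, $\chi$ and $G_j^t$ are independent. By (4) and the Lipschitz property of $f$,
$$\mathbb E\big[f(G_j^{t+1})-f(G_j^t)\big]\ \ge\ \frac{2^{-j}}{256A}\Pr(G_j^t\le A/2)-2^{1-j}\tilde\Delta-\mathbb E\beta_j^t-\mathbb E\beta_{j+1}^t.$$
Summing over $t<T$, and using (5) and $\mathbb Ef(G_j^T)\le M$, gives
$$\frac{2^{-j}}{256A}\sum_{t<T}\Pr(G_j^t\le A/2)\ \le\ 3M+5\cdot2^{-j}\tilde\Delta T.$$
Choose $A=1/(2560\tilde\Delta)\ge1$. The time average of $\Pr(G_j^t\le A/2)$ then has limit superior at most $1/2$. So the time average of $\mathbb EG_j^t$ has limit inferior at least $A/4$.

**Step 3: The gaps add up.** We have $\sum_{j<n}G_j^t=H_0^t-H_n^t\le\mathcal E^t$. At least $\log_4(N/(2L+1))-2$ indices $j$ qualify for Step 2, and each contributes $A/4$ to $M$. ∎

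### 4.3 Pairwise Bias Is Not Enough

The nudging condition of [2] asks only that every pair keep its requested order with probability at least $(1+\delta)/2$. The *all-or-nothing* nudge meets this condition: it follows the request with probability $\delta$, and otherwise draws a uniform order.

**Proposition 4.** *Let $\delta<1$. There is a stationary execution with margin $1/2$ on which, under the all-or-nothing nudge, every request rule has*
$$M\ge\frac k4,\qquad\text{where } k=\Big\lfloor\frac{\ln N}{2\ln(4e/(1-\delta))}\Big\rfloor.$$

*Proof.* Session 1 pulls a Bernoulli$(1/2)$ arm. All later sessions pull the better of this arm and the safe arm. With probability $1/2$, the first agent is *hit*: she falls behind everyone else by $1/2$. Otherwise all rewards are equal.

Assume $k\ge1$, and consider $T=Nk$ rounds. The number of hits that a given agent takes in uniformly ordered rounds is binomial with parameters $T$ and $p=(1-\delta)/(2N)$. It equals $2k$ with probability at least
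$$\Big(\frac{Tp}{2k}\Big)^{2k}(1-p)^T\ge\Big(\frac{1-\delta}{4e}\Big)^{2k}\ge\frac1N.$$
Multinomial counts are negatively associated [5], so all agents have fewer than $2k$ such hits with probability at most $(1-1/N)^N<1/2$. Some agent always has at most $T/N=k$ hits in total. Thus $\mathcal E^T\ge k/2$ with probability at least $1/2$. ∎

## 5 Discussion and Future Work

For stationary executions with a positive margin, the standard nudging models allow expected envy that depends on neither time nor the number of agents. In the worst case, attaining it requires a request other than the sorted order.

Several technical questions remain. Our rule needs the slot means, and a rule that learns them, or has a moderate constant, would be more practical. We have shown that the factor $1/\delta$ is necessary only for $N=2$, and a large population might allow a better dependence. We also do not know whether Theorem 1 extends to rounds that are independent but not identically distributed.

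On the conceptual side, our guarantee holds in expectation for each fixed round. The rule permits larger envy during short windows at random times. It would be useful to know how this guarantee trades off against the largest envy over a long horizon.

## A Omitted Proofs from Section 3

A union bound over slots would bring back a dependence on $N$. We avoid it by using (1), which says that slots with close means usually have identical rewards.

### A.1 Two Concentration Lemmas

For slots $q,w$ and an interval $I$ of rounds, let
$$F_{qw}(I)=\sum_{t\in I}\big(z_q^t-z_w^t-m_q+m_w\big).$$
For a set $Q$ of consecutive slots, let $W(Q,I)$ be the maximum of $|F_{qw}(I')|$ over all $q,w\in Q$ and all intervals $I'\subseteq I$. The *width* of $Q$ is $\max_{q\in Q}m_q-\min_{q\in Q}m_q$.

**Lemma 1.** *If $\lambda\ge|I|\cdot\mathrm{width}(Q)/\gamma$, then $\|W(Q,I)\|_4=O(\lambda^{1/2}+\lambda^{1/4})$.*

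*Proof.* Give slot $q$ the coordinate $|I|(m_q-\min_Qm)/\gamma\in[0,\lambda]$. We need two estimates.

First, suppose that the coordinates of $q$ and $w$ differ by at most $x$. The summands of $F_{qw}(I)$ are independent, centered and bounded by $2$. By (1), their variances sum to at most $x$. Hence $\mathbb EF_{qw}(I)^4\le3x^2+4x$, and Doob's inequality gives
$$\Big\|\max_{I'\subseteq I}|F_{qw}(I')|\Big\|_4=O(\sqrt x)\qquad\text{if }x\ge1.\tag{6}$$

Second, let $Q'$ be a set of consecutive slots whose coordinates span at most $x\le1$. Let $B$ count the rounds of $I$ in which the rewards on $Q'$ are not all equal. By (1), $B$ is binomial with mean at most $x$, so $\mathbb EB^4\le15x$. Since $W(Q',I)\le B+x$,
$$\|W(Q',I)\|_4\le3x^{1/4}.\tag{7}$$
This proves the lemma for $\lambda\le1$.

For $\lambda>1$, choose $n$ with $2^{n-1}\le\lambda<2^n$. For $0\le j\le n$, partition $Q$ into level-$j$ cells according to the coordinate intervals $[i2^j,(i+1)2^j)$. Pick a representative in each nonempty cell. For $j<n$, link it to the representative of its parent cell.

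Level $j$ has at most $2^{n-j}$ links, each of coordinate length at most $2^{j+1}$. Every $F_{qw}$ telescopes along two chains of links and two pairs inside level-$0$ cells. The maximum of $k$ variables has $L^4$ norm at most $k^{1/4}$ times the largest of their norms. By (6) and (7),
$$\|W(Q,I)\|_4=O\Big(2^{n/4}+\sum_{j<n}2^{(n-j)/4}\,2^{j/2}\Big)=O(\sqrt\lambda).\qquad∎$$

**Lemma 2.** *There is an absolute constant $C_1$ with the following property. Let $0<\alpha\le1$ and $d\ge2/\theta$. Let $Q$ be a set of consecutive slots of width at most $4\alpha$, and let $I$ be an interval of rounds. Then there is a set $\mathcal A\subseteq I$ of "alarms", determined by the slot rewards in $I$, such that:*

1. *For all $q,w\in Q$ and all intervals $I'\subseteq I$,*
$$|F_{qw}(I')|\le\theta\alpha|I'|+2\theta d\,(1+|\mathcal A\cap I'|).$$
2. *For every integer $n\ge\max\{1,\theta^2\alpha|I|/d\}$,*
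$$\Pr(|\mathcal A|\ge n)\le\big(C_1/(\gamma d)\big)^{2n}.$$

*Proof.* Let $\tau=\lceil d/\alpha\rceil$, so that $d\le\alpha\tau\le2d$. From the start of $I$, divide time into consecutive *trials*. A trial that starts in round $t_0$ ends with an alarm in the first round $t<t_0+\tau$ for which $W(Q,[t_0,t])>\theta d$. If there is no such round, the trial is *quiet* and ends after $\tau$ rounds. Let $\mathcal A$ be the set of alarm rounds in $I$.

The trials cut $I'$ into pieces. A piece containing an alarm contributes at most $\theta d+2\le2\theta d$ to $|F_{qw}(I')|$. A complete quiet trial contributes at most $\theta d\le\theta\alpha\tau$. There are at most two other pieces, and each contributes at most $\theta d$. This proves the first claim.

The trials are i.i.d. By Lemma 1 with $\lambda=8d/\gamma$ and Markov's inequality, each ends with an alarm with probability $p=O((\gamma d)^{-2})$. At most $k=\lfloor\alpha|I|/d\rfloor$ quiet trials fit in $I$. So $|\mathcal A|\ge n$ requires at least $n$ alarms among the first $n+k$ trials. This has probability at most
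$$\binom{n+k}np^n\le\big(e(1+\theta^{-2})p\big)^n.\qquad∎$$

### A.2 Proof of Proposition 3

We take $C_0$ large enough that $h_0\ge2/\theta$ and $\varepsilon:=C_1/(\gamma h_0)\le1/4$. Note that $\varepsilon=O(1/C_0)$. Every fast slot has $h<\theta\ell a_q$, and hence
$$(1-7\theta)\ell a_q\le b_qh\le(1-6\theta)\ell a_q.\tag{8}$$

**Step 1: The targets.** By construction, $|v_i|\le h/\theta=D/2$. By (2), $\sum_i|v_i|\le3NU$. The sum $\sum_i|v_i-c|$ is minimized at a median $c$ of the targets, and such a median has $|c|\le6U$.

By the definition of $g$, we have $\sum_q|\ell(m_q-m_o)-c|\ge NU$. Ordinary roles contribute the same terms to this sum as to $\sum_i|v_i-c|$. The slots owned by the crew of $q$ contribute at most $\ell a_q+c_q(|c|+U/20)$, while its roles contribute at least $b_qh-c_q|c|$. By (2) and (8),
$$\sum_i|v_i-c|\ \ge\ NU-21\theta NU-0.006N\,(12U+U/20)\ \ge\ NU/2.$$
This proves the first claim.

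**Step 2: Speed classes.** For $j\ge0$, let $\alpha_j=2^jh/(\theta\ell)$. *Class $j$* consists of the slots with $\alpha_j<a_q\le2\alpha_j$. These classes partition the fast slots. We consider only nonempty classes, so $\alpha_j\le1$. The set $Q_j=\{w:a_w\le2\alpha_j\}$ consists of consecutive slots, contains $o$, and has width at most $4\alpha_j$.

Let $P_q(I')$ be the total progress of slot $q$ during $I'$. Lemma 2, applied to $Q_j$ and $\alpha_j$, gives the following for all $q$ in class $j$ simultaneously:
$$\big|P_q(I')-a_q|I'|\big|\le\theta\alpha_j|I'|+2\theta d\,(1+|\mathcal A\cap I'|).\tag{9}$$
In particular, an interval with progress at most $-d$ contains at least two alarms.

A *stint* is one turn of a crew member in slot $q$. A stint that fails in stage $k$ has progress at most $-2^kh/4$. This is clear for $k=0$. For $k\geq1$, it holds because the credit starts above $-2^{k-1}h-1$.

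**Step 3: Stage 0 and the spares.** Apply Lemma 2 to the whole phase with $d=h_0$, and let $\nu_j$ be the number of alarms. Since $\theta^2\alpha_j\ell/h_0\le2^j$,
$$\Pr(\nu_j\ge n)\le\varepsilon^{2n}\qquad\text{for all integers }n\ge2^j.\tag{10}$$
Fix $q$ in class $j$. At most $\nu_j$ of its stints have progress at most $-h_0$. In particular, there are at most $\nu_j$ failures, so at most $\nu_j$ stages $k\ge1$ have a nonempty list.

*Claim. If $\nu_j<2^j$, then stage 0 does not overflow and the last spare is never called.*

In this case $(1+\nu_j)h\le\theta\ell a_q$, so the right-hand side of (9) is at most $2\theta\ell a_q$. By (8),
$$P_q(I_0)\ge(1-4\theta)\ell a_q>b_q(h+1).$$
In an overflow, the regulars would use all of $I_0$, and each would collect at most $h+1$. So stage 0 does not overflow.

Now suppose that the last spare is first called after round $t$. Then the rounds $1,\dots,t$ are partitioned into completed stints. Call a stint *good* if it ends at its upper threshold, and *bad* otherwise.

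At most $\nu_j$ stints end at a lower threshold. At most $\nu_j$ stints of spares are cut short by a nonempty list, and at most $\nu_j$ stints of regulars are cut short by an overflow. By (9), the total progress of the bad stints is at least $-2\theta h_0\cdot4\nu_j\ge-\nu_jh$.

All good stints have positive progress. They include at least $b_q-\nu_j$ stints of stage 0, each with progress at least $h$. They also include at least $\lfloor\ell a_q/h\rfloor-1-2\nu_j\ge\ell a_q/(2h)$ stints of spares, each with progress at least $h_0$. Therefore
$$P_q([1,t])\ \ge\ (b_q-2\nu_j)h+\frac{h_0}{2h}\,\ell a_q\ \ge\ \Big(1-9\theta+\frac1{40000}\Big)\ell a_q\ >\ (1+2\theta)\ell a_q.$$
This contradicts (9) and proves the claim.

If instead $\nu_j\ge2^j$, the last spare serves during at most $\nu_j+1$ intervals. By (9), the absolute value of her credit never exceeds
$$(2+\theta)\alpha_j\ell+2\theta h_0(2\nu_j+1)\le4h\nu_j/\theta .$$
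Thus, at all times, every spare of every crew has absolute credit at most $h_0+1+\xi_{\mathrm{sp}}$, where
$$\xi_{\mathrm{sp}}=\frac{4h}\theta\sum_j\nu_j\,\mathbb I\{\nu_j\ge2^j\}.$$
By (10), the $j$-th summand has second moment at most $\sum_{n\ge2^j}n^2\varepsilon^{2n}\le2(2\varepsilon)^{2^{j+1}}$. Hence $\|\xi_{\mathrm{sp}}\|_2=O(\varepsilon U)$.

Let $O_k$ be the event that stage $k$ overflows for some crew. The claim and (10) also give $\Pr(O_0)\le2\varepsilon^2$.

**Step 4: Later stages.** Fix $k\ge1$ and a class $j$. Apply Lemma 2 to $I_{k-1}\cup I_k$ with $d=2^kh/8$, and let $\nu$ be the number of alarms.

Suppose that stage $k$ overflows for some $q$ in class $j$. Every member of $\Lambda_k$ had a stint with progress at most $-d$ in stage $k-1$. Hence $\nu\ge2|\Lambda_k|\ge2$.

These members use all of $I_k$, and each collects at most $h+2^{k-1}h+2\le16d$ there. So $P_q(I_k)\le8\nu d$, and (9) gives $\alpha_j|I_k|\le9\nu d$. Since $|I_k|\ge\theta^k\ell-1$ and $\alpha_j\le1$, it follows that
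$$\nu\ \ge\ n_{j,k}:=\max\Big\{2,\Big\lceil\frac{\alpha_j\theta^k\ell}{10d}\Big\rceil\Big\}\ \ge\ \max\{2,\,2^{j-21k}\}.$$
This argument also covers the case in which $I_k$ is empty.

We have $|I_{k-1}\cup I_k|\le2\theta^{k-1}\ell$, so the tail bound of Lemma 2 applies to $n_{j,k}$. Also $d\ge2^kh_0$. Summing over the classes,
$$\Pr(O_k)\le\sum_{j\ge0}(\varepsilon2^{-k})^{2n_{j,k}}\le24k\,(\varepsilon2^{-k})^4.$$

Every regular either succeeds, and ends with credit in $[h,h+1]$, or is dropped in an overflow. If she is dropped in stage $k$, her credit is within $2^{k+2}h$ of $h$. So all regulars end with credit within $1+\xi_{\mathrm{reg}}$ of $h$, where
$$\xi_{\mathrm{reg}}=\sum_{k\ge0}2^{k+2}h\,\mathbb I\{O_k\}.$$
The bounds on $\Pr(O_k)$ give $\|\xi_{\mathrm{reg}}\|_2=O(\varepsilon U)$.

**Step 5: Slow slots.** Let $Q$ be the set of slow slots, which has width at most $2h/(\theta\ell)$. Put $\xi_{\mathrm{sl}}=2\sum_kW(Q,I_k)$. Lemma 1 applies to stage $k$ with $\lambda=O(\theta^kU/\gamma)$. Summing over $k$ gives
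$$\|\xi_{\mathrm{sl}}\|_2=O\big(\sqrt{U/\gamma}\big)=O\big(U/\sqrt{C_0}\big).$$

The displacement of an ordinary role in slot $q$ is always within $\xi_{\mathrm{sl}}$ of $t(m_q-m_o)$. In each stage, a crew member spends at most two intervals in the lounge, and she stays in one slot during each of them. Lounge slots have speed at most $g/20$. So her displacement is always within $U/20+\xi_{\mathrm{sl}}$ of her credit multiplied by $\mathrm{sgn}(m_q-m_o)$, where $q$ is her crew's fast slot.

**Step 6: Combining the errors.** Set
$$\xi=U/20+h_0+1+\xi_{\mathrm{sp}}+\xi_{\mathrm{reg}}+\xi_{\mathrm{sl}}.$$
This variable is determined by the slot rewards of the phase. By Steps 3–5, $|y_i^\ell-v_i|\le\xi$ for every role. Since $U\ge C_0$, a large enough $C_0$ gives
$$\|\xi\|_2\le U/10+1+O\big(U/\sqrt{C_0}\big)\le U/8 .$$

Finally, let round $t$ lie in stage $k$. Every regular has absolute credit at most $2^kh+1$, so $|y_i^t|\le h/\theta+2^kh+\xi$ for every role. We also have $\ell-t+1\le2\theta^k\ell$, which gives $2^k\le\sqrt{2\ell/(\ell-t+1)}$. Hence
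$$|y_i^t|\le D\sqrt{\frac{\ell}{\ell-t+1}}+\xi.\qquad∎$$

## B Models Captured by the Bias Property

*Proof of Proposition 1.* Fix $q,s<N$, and define $P_s^+$ and $P_s^-$ as in Proposition 2. We must show that $P_s^-\le\phi P_s^+$. For the leakage, let $Z_s$ be the number of slots in $[s]$ that arrive after session $s$. This is also the number of slots outside $[s]$ that arrive by session $s$.

**Mallows.** Exchanging the sessions of slots $q$ and $q+1$ changes the number of inversions by exactly one. Hence $P_s^-=\phi P_s^+$.

Let $V_w=|\{q<w:\pi(q)>\pi(w)\}|$. The map $\pi\mapsto(V_w)_w$ is a bijection onto $\prod_w\{0,\dots,w-1\}$, and $\mathrm{inv}(\pi)=\sum_wV_w$. So $V_w$ is a truncated geometric variable, with $\Pr(V_w\ge v)\le\phi^v$. If $\pi(w)\le s<w$, then $V_w\ge w-s$. Therefore $\mathbb EZ_s\le\phi/(1-\phi)$.

**Plackett–Luce.** Condition on all clocks except those of slots $q$ and $q+1$. Let $\tau_1\le\tau_2$ be the $(s-1)$-th and $s$-th smallest of them. If $s=1$, take $\tau_1$ to be the lower end of the support, and if $s=N-1$, take $\tau_2=\infty$. Exactly one of the two slots arrives by session $s$ if and only if the smaller of their clocks is below $\tau_2$ and the larger is above $\tau_1$.

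Let the two rates be $\lambda$ and $\lambda'=\phi\lambda$. The conditional probability of the event defining $P_s^+$ is
$$e^{-(\lambda+\lambda')\tau_1}\big(e^{\lambda\tau_1}-1\big)+\frac\lambda{\lambda+\lambda'}\Big(e^{-(\lambda+\lambda')\tau_1}-e^{-(\lambda+\lambda')\tau_2}\Big).$$
For $P_s^-$, exchange $\lambda$ and $\lambda'$. Since $(e^{\lambda\tau_1}-1)/\lambda$ is nondecreasing in $\lambda$, the exchange multiplies each of the two terms by at most $\phi$.

**Thurstone–Mosteller.** Condition on the other clocks, and also on the sum of the two clocks. Their difference $X\sim\mathcal N(\kappa,2)$ is independent of this information. By the description above, the two events become $\{X>c\}$ and $\{X<-c\}$ for some $c\ge0$.

The ratio of the densities of $X$ at $x$ and $-x$ is $e^{\kappa x}$, which increases with $x$. So $\Pr(X>c)/\Pr(X<-c)$ is at least its value at $c=0$, which is $1/\phi$.

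**Leakage in the two clock models.** At least $Z_s^2$ pairs $q\le s<w$ are inverted. At most $i$ pairs $q\le s<w$ have $w-q=i$. Such a pair is inverted with probability $p_i\le\phi^i$ under Plackett–Luce, and with probability $p_i=\Phi(-i\kappa/\sqrt2)$ under Thurstone–Mosteller. In both cases $(\mathbb EZ_s)^2\le\sum_{i\ge1}i\,p_i$, which is finite and depends only on $\delta$. ∎
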